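\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Uni}{\mathrm{Uniform}}
\newcommand{\Pair}{\mathrm{Paired}}
\newcommand{\Peel}{\mathrm{Peeled}}

\begin{document}
\title{An 11/6-Approximation for Single Coflow Scheduling in All-Stop Hybrid Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid-switched data center network carries traffic on a fast optical circuit switch (OCS), which pays a delay for each reconfiguration, and on a slower electrical packet switch (EPS). We study how to minimize the completion time of a single coflow when reconfiguration stops all circuits and flows may be divided between the switches. Wang, Shen and Tian gave an $O(\tau)$-approximation, where $\tau$ is the largest number of flows at a port. We give a deterministic polynomial-time $11/6$-approximation for all demands, link rates and delays. For every fixed $\varepsilon\in(0,1]$, we also achieve completion time $(1+\varepsilon)T^*+O(\varepsilon^{-6})\delta$ in polynomial time, where $T^*$ is the optimum and $\delta$ is the delay. Finally, we prove that every constant ratio below $3/2$ is NP-hard to achieve when the link rates are part of the input.
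\end{abstract}

\section{Introduction}

Data-parallel applications alternate between computation and communication. The flows of one communication stage form a \textit{coflow} \cite{coflow}, and the application waits for the last of them. The coflow completion time (CCT) is therefore a basic performance measure in data center networks (DCNs). For electrical packet switches (EPS), both practical schedulers \cite{varys} and constant-factor approximations \cite{qsz,rs} are available.

An optical circuit switch (OCS) offers more bandwidth, but it connects each port to only one partner and needs a delay $\delta$ to change its connections. For a single demand matrix on an OCS alone, Crescenzi, Deng and Papadimitriou \cite{cdp} gave a 2-approximation and proved that ratios below $7/6$ are NP-hard. Afrati et al. \cite{afrati} obtained $2-1/(\delta+1)$ for integer transmission times and delay. Reco-Sin \cite{reco} also has ratio 2. The related problem of maximizing the traffic sent by a deadline is studied in \cite{eclipse,ssy}.

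A hybrid network combines the two switches. Solstice \cite{solstice} is a heuristic for this setting. The closest work to ours is that of Wang, Shen and Tian \cite{wst}, whose main theorem gives the ratio $2\tau$, where $\tau$ is the largest number of flows at a port. As surveyed in \cite{kcore}, subsequent guarantees for hybrid networks cover multiple coflows \cite{ton}, compare with a prescribed pure-OCS schedule, or let unchanged circuits transmit during reconfiguration; see also \cite{partition}. We know of no earlier constant ratio for the model of \cite{wst}.

The difficulty is to decide which flows receive a circuit. A small flow can cost a whole reconfiguration on the OCS, while on the EPS it competes for bandwidth at both of its ports. The lower bound in \cite{wst} charges only one reconfiguration, so it can be a factor $\Theta(\tau)$ below the optimum when flows are tiny and the EPS is slow. We compare instead with three resources of an optimal schedule: its number of configurations, its transmission time and its EPS load. Our contributions, all for one coflow in the model of \cite{wst}, are these.
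\begin{itemize}
\item We give a deterministic polynomial-time $11/6$-approximation (Theorem~\ref{thm:main}). It rests on two operations. \textit{Rescuing} controls the rounding error at all EPS ports with one extra configuration. \textit{Pairing} serves the circuit traffic with configurations of two lengths.
\item For fixed $\varepsilon\in(0,1]$, we achieve CCT $(1+\varepsilon)T^*+O(\varepsilon^{-6})\delta$ in polynomial time, where $T^*$ is the optimum (Theorem~\ref{thm:asym}).
\item We show that no constant ratio below $3/2$ holds for all link rates unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This bound is tight in the limit where each flow's circuit transmission time is negligible compared with $\delta$ (Theorem~\ref{thm:short}).
\end{itemize}

Several tools are borrowed. Cutting demands into equal slots is classical \cite{cdp,td,reco}. Our \textit{Rounding} step is a two-sided form of the rounding of Shmoys and Tardos \cite{st}, and testing a target time follows Hochbaum and Shmoys \cite{hs}. Theorem~\ref{thm:asym} uses the rounding method of \cite{bf,karp}. Theorem~\ref{thm:hard} adapts the graph balancing gadget of \cite{eks}, with the variable copies of \cite{tovey}.

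Section II fixes the model, Section III presents the algorithm, and Section IV contains the proofs. Section V closes with the remaining gap. The results are worst-case guarantees, and we report no experiments.

\section{Model and Problem Formulation}

\subsection{System Model}

\textit{Network Model}: There are $N$ ingress and $N$ egress ports, each attached to both switches. Traffic goes directly from its ingress to its egress. A flow may be divided among configurations and between the switches.

\textit{Optical Circuit Switch}: A configuration is a permutation matrix, whose circuits transmit at rate $r_c>0$. Setting it up stops all circuits for time $\delta>0$ (the \textit{all-stop} model). A configuration held for time $t$ has \textit{size} $r_ct$. Any matching can be completed to a configuration.

\textit{Electrical Packet Switch}: Each port has bandwidth $r_p\ge0$, which its flows share freely and may use at all times.

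\subsection{Problem Formulation}

The coflow is a nonnegative $N\times N$ matrix $D=(d_e)\neq0$, and all input numbers are rational. We view an entry $e=(i,j)$ as an edge between ingress $i$ and egress $j$. Table~\ref{tab:not} collects the notation. Positive parts and minima of matrices are taken entrywise.

\begin{table}[h]
\caption{Notation}\label{tab:not}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\rho_v(A)$ & Sum of the row or column of $A$ at port $v$\\
$\rho(A)$ & $\max_v\rho_v(A)$, the diameter of $A$\\
$\tau$ & Largest number of nonzero entries of $D$ at a port\\
$P_l,\ t_l$ & The $l$-th configuration and its duration\\
$E$ & Residual demand, sent through the EPS\\
$e\sim v$ & Edge $e$ is incident with port $v$\\
\bottomrule
\end{tabular}
\end{table}

A schedule consists of $L\ge0$ configurations $P_l$ with durations $t_l\ge0$. Its residual is $E=(D-\sum_l r_ct_lP_l)^+$. Its CCT is the least $T$ such that
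\begin{equation}\label{eq:model}
L\delta+\sum_{l=1}^L t_l\le T,\qquad \rho(E)\le r_pT,
\end{equation}
and is infinite if there is no such $T$. We write $T^*$ for the minimum CCT.

The formulation in \cite{wst} takes equality in the first condition. This can be arranged by lengthening a configuration, after adding one if $L=0$. Every CCT $T$ then becomes $\max\{T,\delta\}$, and all our theorems remain valid.

An optimal schedule exists with $L\le N^2$ and positive durations. Indeed, Carath\'eodory's theorem rewrites $\sum_lt_lP_l$ using at most $N^2$ of the same matrices. This preserves the common row sum $\sum_lt_l$. For each choice of matrices, minimizing the CCT is a linear program (LP). By Cramer's rule, $T^*$ is thus a positive rational whose denominator is at most a computable integer $Q$ of polynomial bit length.

\section{The Algorithm}

\subsection{Birkhoff--von Neumann Decomposition}

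We use the integer Birkhoff--von Neumann (BvN) decomposition, or equivalently K\H{o}nig's edge-coloring theorem \cite{schrijver}. It states that a bipartite multigraph of maximum degree at most an integer $K$ is a union of $K$ matchings. These can be found in polynomial time, with repeated matchings listed by multiplicity. Hence pieces of traffic of size at most $s$, at most $K$ per port, can be served by $K$ configurations of size $s$.

\subsection{Approximation Algorithm}

Algorithm~\ref{alg:test} tests a target time $T$, and Lemma~\ref{lem:search} explains the search over $T$. For each guess $L$ of the optimal number of configurations, the test measures data in units of $r_c(T-L\delta)$. In these units the OCS can transmit 1 per port, and the EPS can transmit
\[
B=\frac{r_pT}{r_c(T-L\delta)}.
\]
The test builds the candidates defined below and skips any whose construction fails. Table~\ref{tab:par} gives the constants $\theta_L$, together with thresholds $b_L$ used in the analysis.

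\begin{algorithm}[t]
\caption{Testing a Target Time}\label{alg:test}
\begin{algorithmic}[1]
\Require $D,\delta,r_c,r_p$ and a target $T$
\State Start a list with the schedule that uses only the EPS
\For{$L=1,\dots,N^2$ with $L\delta<T$}
\State Rescale the data and compute $B$
\State If $L=1$, add Single
\State If $L\ge3$, add $\Pair(k)$ and $U'(k+L-1,\theta_L/k)$ for $k=1,\dots,L$
\If{$2\le L\le4$}
\State Add $U(2,1)$, $U(3,\frac12)$, $U(4,\frac49)$, $U(3,\frac59)$
\State Add $U(6,\frac3{10})$, $U(5,\frac25)$
\State Add $\Peel(\frac19)$, $\Peel(\frac1{10})$
\EndIf
\EndFor
\State \Return the listed schedule of least CCT
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\caption{Parameters}\label{tab:par}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccccccc}
\toprule
$L$&3&4&5&6&7&8&9&$\ge10$\\
\midrule
$\theta_L$&$\frac89$&$\frac{23}{27}$&$\frac{31}{36}$&$\frac56$&$\frac{38}{45}$&$\frac{37}{45}$&$\frac56$&$\frac56$\\
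$b_L$&$\frac16$&$\frac16$&$\frac18$&$\frac18$&$\frac1{10}$&$\frac1{10}$&$\frac1{12}$&$\frac3{40}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Rounding}
The input is a bipartite multigraph with linearly ordered edges $p$ and values $x_p\in[0,1]$. We select a set $F$ of edges such that
\begin{equation}\label{eq:round}
\Big\lfloor\sum_{p\in S}x_p\Big\rfloor\le|F\cap S|\le\Big\lceil\sum_{p\in S}x_p\Big\rceil
\end{equation}
whenever $S$ is a single edge or an initial segment of the edges at one port.

\subsubsection{Rescuing}
Here the edges are pieces of traffic with sizes $z_p>0$. The parameters are an integer $K$ and numbers $m,h\ge0$. We require $x_p=1$ whenever $z_p>m$, and at every port $v$,
\begin{equation}\label{eq:rescue}
\sum_{p\sim v}x_p\le K,\qquad\sum_{p\sim v:\,z_p>h}(1-x_p)\le1.
\end{equation}
We apply \textit{Rounding} in order of nonincreasing size. The unselected pieces larger than $h$ turn out to form a matching. We give this matching one configuration of size $(m-h)^+$.

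\subsubsection{Pairing}
The input is a nonnegative matrix $C$ with at most $L$ nonzero entries per port, and a size $\sigma>0$. Each nonzero entry needs $u_e+1$ \textit{cells} of size $\sigma$, where $u_e=\lceil C_e/\sigma\rceil-1$. We group its cells into pairs and at most one singleton, and assign values to the groups.
\begin{itemize}
\item If $u_e$ is even, every pair gets value 1 and the singleton gets $\frac1{2L}$.
\item If $u_e$ is odd, one pair gets $\frac12+\frac1{2L}$ and the other pairs get 1.
\end{itemize}
We apply \textit{Rounding} to the groups, with pairs ordered before singletons. By BvN decomposition, we serve the selected groups with configurations of size $2\sigma$ and the remaining cells with configurations of size $\sigma$.

\subsubsection{Candidate Schedules}
There are four constructions.

\textbf{Single.} Find a perfect matching among the entries $e=(i,j)$, including zero entries, that satisfy
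\[
\min\{d_e,1\}\ge\max\{\rho_i(D),\rho_j(D)\}-B.
\]
Use it as one configuration of size 1.

\textbf{Uniform$(K,s,\beta,h)$.} Cut $\min\{d_e,Ks\}$ into pieces of size $s$, followed by at most one shorter piece. Find values $x_p\in[0,1]$ that satisfy \eqref{eq:rescue}, equal 1 when $z_p>\beta$, and obey
\begin{equation}\label{eq:uni}
\sum_{p\sim v}z_p(1-x_p)+\sum_{e\sim v}(d_e-Ks)^+\le\beta
\end{equation}
at every port. Apply \textit{Rescuing} with $m=\min\{s,\beta\}$, and serve the selected pieces with $K$ configurations of size $s$. We abbreviate
\begin{align*}
U(K,s)&=\Uni(K,s,B,\tfrac56B),\\
U'(K,s)&=\Uni(K,s,\tfrac{11}9B,\tfrac{11}{18}B).
\end{align*}

\textbf{Paired$(k)$.} Each nonzero entry is one piece, of size $d_e$. Call it \textit{large} if $d_e>B$. Find $x_e\in[0,1]$, with $x_e=1$ on large entries, and amounts $c_e\in[0,d_e]$ for the large entries. They must satisfy \eqref{eq:rescue} with $K=L$ and $h=5B/6$, and at every port,
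\begin{gather}
\sum_{\text{large }e\sim v}c_e\le1,\label{eq:p1}\\
\sum_{\text{large }e\sim v}(d_e-c_e)+\sum_{e\sim v}d_e(1-x_e)\le B.\label{eq:p2}
\end{gather}
Apply \textit{Rescuing} with $m=B$. Set $C_e=c_e$ on large entries, $C_e=d_e$ on the other selected entries, and $C_e=0$ elsewhere. Apply \textit{Pairing} to $C$, with $\sigma=1/(2k)$ if $B\le1/(2k)$ and $\sigma=(1+B)/(2k)$ otherwise.

\textbf{Peeled$(\gamma)$.} Put $s=\gamma+B$. If the entries larger than $s$ form a matching, give it a configuration of size $1-\gamma$. Then apply $U(L,s)$ to $\min\{D,s\}$.

\subsubsection{Example}
Take $L=3$, $\sigma=1$ and
\[
C=\begin{pmatrix}3.6&0.1&0.1\\0.1&1.2&1.2\\0.1&1.2&1.2\end{pmatrix}.
\]
\textit{Pairing} creates six pairs and four singletons. Selecting exactly the pairs satisfies \eqref{eq:round}. The pairs fit in two configurations of size 2, and the singletons fit in two of size 1. Using only configurations of size 1 would take the same transmission time and two more reconfigurations.

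\section{Theoretical Analysis}

We first analyze the three operations. We then compare the candidates with an optimal schedule to obtain the ratio $11/6$. The asymptotic guarantee and the lower bound come last.

\subsection{The Three Operations}

\begin{lemma}\label{lem:round}
A set $F$ satisfying \eqref{eq:round} exists and can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
For an ingress $v$ with ordered edges $p_1,\dots,p_d$, create a directed path from a common source through nodes $v_d,\dots,v_1$. Associate $v_i$ with $p_i$. For each egress create the reversed path, ending in a common sink. Represent each edge by an arc from its ingress node to its egress node.

The values $x_p$ extend to a flow whose values on path arcs are exactly the sums over initial segments. Bound every arc by the floor and ceiling of its value. Flow integrality gives an integer flow within these bounds, and its edge arcs define $F$.
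\end{IEEEproof}

\begin{lemma}\label{lem:rescue}
Rescuing selects at most $K$ pieces per port, including all pieces with $x_p=1$. After its extra configuration, the volume left on unselected pieces at port $v$ is at most
\[
\sum_{p\sim v}z_p(1-x_p)+h.
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:round} and \eqref{eq:rescue}. Put $y_v(t)=\sum_{p\sim v:\,z_p>t}(1-x_p)$. The pieces at $v$ larger than $t$ form an initial segment, so at most $\lceil y_v(t)\rceil$ of them are unselected. Since $y_v(h)\le1$, the unselected pieces larger than $h$ form a matching.

Every unselected piece has size at most $m$, so at most $\min\{z_p,h\}$ of it remains. The remaining volume at $v$ is therefore at most
\[
\int_0^h\lceil y_v(t)\rceil\,dt\le h+\int_0^\infty y_v(t)\,dt,
\]
which is the claimed bound.
\end{IEEEproof}

\begin{lemma}\label{lem:pair}
Let $k,L\ge1$ be integers. Suppose that at each port $C$ has at most $L$ nonzero entries, and its entries larger than $\sigma$ sum to at most $2k\sigma$. Then Pairing serves $C$ with at most $k$ configurations of size $2\sigma$ and at most $L$ of size $\sigma$.
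\end{lemma}
\begin{IEEEproof}
Fix a port with $d\le L$ nonzero entries, and let $u$ be the sum of their numbers $u_e$. We have $u_e=0$ if $C_e\le\sigma$, and $u_e<C_e/\sigma$ otherwise. Hence $u\le2k-1$.

The groups at this port have total value $u/2+d/(2L)\le k$, so at most $k$ are selected. The pairs alone have value at least $u/2$. The number of cells in selected groups equals the number of selected pairs plus the number of selected groups. By \eqref{eq:round}, it is at least
\[
\Big\lfloor\frac u2\Big\rfloor+\Big\lfloor\frac u2+\frac d{2L}\Big\rfloor.
\]
This equals $u$ if $d=L$, and is at least $u-1$ if $d\le L-1$. There are $u+d$ cells in all, so at most $L$ remain in either case. Apply BvN decomposition to the selected groups and to the remaining cells.
\end{IEEEproof}

\subsection{The Approximation Ratio}

\textbf{Reference Schedule:} Fix $T\ge T^*$ and an optimal schedule with $1\le L\le N^2$ configurations of positive duration. Lengthen one until the OCS finishes at time $T$. In the units of iteration $L$, the sizes $w_l$ and the residual $E$ of this schedule satisfy, after reordering,
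\[
w_1\ge\dots\ge w_L>0,\qquad\sum_lw_l=1,\qquad\rho(E)\le B.
\]
In particular, $\rho(D)\le1+B$.

An \textit{$(n,\omega)$-plan} is a schedule with at most $n$ configurations, total size at most $\omega$, and residual diameter at most $11B/6$.

Call $D$ \textit{$(K,s,\beta)$-coverable} if some nonnegative integer matrix $A$ has $\rho(A)\le K$ and $\rho((D-sA)^+)\le\beta$. For integers $k_l\ge0$, the choice $A=\sum_lk_lP_l$ shows that $D$ is
\begin{equation}\label{eq:cover}
\Big(\sum_lk_l,\ s,\ B+\sum_l(w_l-k_ls)^+\Big)\text{-coverable}.
\end{equation}
Write $\nu(s)=\sum_l\lceil w_l/s\rceil$. Then $D$ is $(K,s,B)$-coverable whenever $\nu(s)\le K$.

\begin{lemma}\label{lem:uni}
Let $D$ be $(K,s,\beta)$-coverable and $h\ge\beta/2$. Then $\Uni(K,s,\beta,h)$ succeeds. It uses $K$ configurations of size $s$ and one of size $(\min\{s,\beta\}-h)^+$, and its residual diameter is at most $\beta+h$. In particular:
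\begin{enumerate}
\item[(a)] If $D$ is $(K,s,B)$-coverable, then $U(K,s)$ is a $(K+1,\,Ks+\min\{s,B\}/6)$-plan.
\item[(b)] If $D$ is $(K,s,11B/9)$-coverable, then $U'(K,s)$ is a $(K+1,\,(K+\frac12)s)$-plan.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $A$ witness coverability. Give value 1 to the first $A_e$ pieces of entry $e$, or to all of them if there are fewer, and value 0 to the rest. At most $K$ pieces per port get value 1. The left side of \eqref{eq:uni} is $\rho_v((D-sA)^+)\le\beta$. Consequently no piece of value 0 is larger than $\beta$, and at most one per port is larger than $\beta/2$. The LP is thus feasible.

For any feasible solution, Lemma~\ref{lem:rescue} and \eqref{eq:uni} bound the residual diameter by $\beta+h$. In both special cases $\beta+h=11B/6$. The extra size is at most $\min\{s,\beta\}/6$ when $h=5\beta/6$, and at most $s/2$ when $h=\beta/2$.
\end{IEEEproof}

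\begin{lemma}\label{lem:cand}
(a) $\Pair(k)$ is a $(k+L+1,\omega)$-plan, where
\[
\omega=\begin{cases}1+\frac L{2k}+\frac B6&\text{if }B\le\frac1{2k},\\[2pt](1+B)\big(1+\frac L{2k}\big)+\frac B6&\text{otherwise.}\end{cases}
\]
(b) If $0<\gamma<1$ and $w_1\ge1-\gamma$, then $\Peel(\gamma)$ is an $(L+2,\,1-\gamma+L(\gamma+B)+B/6)$-plan.
\end{lemma}
\begin{IEEEproof}
(a) Set $x_e=1$ if $e$ occurs in some $P_l$, and $x_e=0$ otherwise. Every large entry occurs, since $E_e\le B$. Set $c_e=d_e-E_e$ on large entries. This gives \eqref{eq:p1}, \eqref{eq:p2} and the first condition of \eqref{eq:rescue}. The entries with $x_e=0$ sum to at most $B$ per port, which gives the second. So the LP is feasible.

For any feasible solution, $C$ has at most $L$ nonzero entries per port. If $B\le1/(2k)=\sigma$, every entry of $C$ exceeding $\sigma$ is large, and \eqref{eq:p1} bounds their sum at a port by $2k\sigma$. Otherwise $\rho(C)\le\rho(D)\le1+B=2k\sigma$. By Lemma~\ref{lem:pair}, $k+L$ configurations of total size $(2k+L)\sigma$ serve $C$. \textit{Rescuing} adds one of size $B/6$. Lemma~\ref{lem:rescue} and \eqref{eq:p2} bound the residual diameter by $11B/6$.

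(b) Entries outside $P_1$ are at most $\gamma+B=s$, so those larger than $s$ form a matching. Each is at most $1+B$, so the first configuration leaves at most $\min\{D,s\}$. This matrix is $(L,s,B)$-coverable with $A=\sum_lP_l$: entries with $A_e\ge1$ are covered fully, and the others are at most $E_e$. Apply Lemma~\ref{lem:uni}(a).
\end{IEEEproof}

\textbf{Averaging:} A \textit{good mixture} is a probability distribution on candidates of iteration $L$, each an $(n,\omega)$-plan, such that
\[
\mathbb E[n]\le\tfrac{11}6L,\qquad\mathbb E[\omega]\le\tfrac{11}6.
\]
Mixtures are used only in the analysis. For $\kappa=j+\lambda$ with integer $j\ge1$ and $0\le\lambda<1$, \textit{drawing $k$ with mean $\kappa$} means taking $k=j+1$ with probability $\lambda$ and $k=j$ otherwise. Then
\begin{equation}\label{eq:mean}
\mathbb E\Big[\frac1k\Big]=\frac1\kappa\Big(1+\frac{\lambda(1-\lambda)}{j(j+1)}\Big)\le\frac1\kappa\Big(1+\frac1{4j(j+1)}\Big).
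\end{equation}

When $B$ is large, we save configurations by moving lightly used slots to the EPS. When $B$ is small, the saving comes mainly from \textit{Pairing}.

\begin{lemma}\label{lem:large}
If $L\ge3$ and $B\ge b_L$, a good mixture exists.
\end{lemma}
\begin{IEEEproof}
Draw $k$ with mean $5L/6$, so $k\le L$. Put $\theta=\theta_L$, $s=\theta/k$ and $K=k+L-1$. Note that $\theta>4/5$. We first show that $D$ is $(K,s,11B/9)$-coverable.

Let $i=\nu(s)-K$. The claim is immediate if $i\le0$, so assume $i\ge1$. The remainders $f_l=w_l-(\lceil w_l/s\rceil-1)s$ are positive, and
\[
\sum_lf_l=1-\theta-(i-1)s.
\]
Hence $i-1<k(1-\theta)/\theta<L/4$, and so $i\le L$. In \eqref{eq:cover}, take $k_l=\lceil w_l/s\rceil-1$ for the $i$ smallest remainders and $k_l=\lceil w_l/s\rceil$ for the others. This shows that $D$ is $(K,s,B+X)$-coverable, where
\[
X=\frac iL\big(1-\theta-(i-1)s\big).
\]
It suffices to prove $X\le2b_L/9$.

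Suppose $L\le11$. Then $1-\theta\le2s$, because either $L\le9$, $k\le8$ and $\theta>4/5$, or $k\le10$ and $\theta=5/6$. It follows that
\[
LX-(1-\theta)=(i-1)(1-\theta-is)\le0.
\]
Table~\ref{tab:par} gives $(1-\theta)/L\le2b_L/9$, with equality for $L\le10$.

Suppose $L\ge12$. Then $\theta=5/6$ and $10\le k\le5L/6+1$. Maximizing over real $i$ gives
\begin{align*}
X&\le\frac{(1/6+s)^2}{4sL}=\frac{k+10+25/k}{120L}\\
&\le\frac{5L/6+27/2}{120L}\le\frac1{60}=\frac{2b_L}9.
\end{align*}

By Lemma~\ref{lem:uni}(b), $U'(K,s)$ is a plan with $n=k+L$ and $\omega=\theta(1+(L-\frac12)/k)$. Thus $\mathbb E[n]=11L/6$ and $\mathbb E[\omega]=\theta_L\varphi_L$, where $\varphi_L=1+(L-\frac12)\mathbb E[1/k]$. For $j=\lfloor5L/6\rfloor$ we have $4j(j+1)\ge2L$, so \eqref{eq:mean} yields
\[
\varphi_L\le1+\frac65\Big(1-\frac1{2L}\Big)\Big(1+\frac1{2L}\Big)<\frac{11}5.
\]
This settles every $L$ with $\theta_L\le5/6$. In the other four cases, the equality in \eqref{eq:mean} gives
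\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
L&3&4&5&7\\\hline
\mathbb E[1/k]&\frac5{12}&\frac{11}{36}&\frac{29}{120}&\frac{31}{180}\\
\varphi_L&\frac{49}{24}&\frac{149}{72}&\frac{167}{80}&\frac{763}{360}\\
\theta_L\varphi_L&<1.82&<1.77&<1.80&<1.79
\end{array}
\]
and each bound is below $11/6$.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
If $L=2$, or if $L\ge3$ and $B<b_L$, a good mixture exists.
\end{lemma}
\begin{IEEEproof}
We use Lemmas~\ref{lem:uni}(a) and~\ref{lem:cand} throughout.

\textit{Case $L=2$.} We have $\nu(1)\le2$ and $\nu(\frac12)\le3$. So $U(2,1)$ is a $(3,\frac{13}6)$-plan and $U(3,\frac12)$ is a $(4,\frac{19}{12})$-plan. Probabilities $\frac13$ and $\frac23$ give means $(\frac{11}3,\frac{16}9)$.

\textit{Case $L=3$.} Here $B<1/6$. If $\nu(\frac49)\le4$, then $U(4,\frac49)$ is a $(5,\frac{65}{36})$-plan. Otherwise $w_1>\frac89$ or $w_2>\frac49$. If $w_1>\frac89$, then $\Peel(\frac19)$ is a $(5,\frac74)$-plan. If $w_2>\frac49$, then $w_1<\frac59$, and $U(3,\frac59)$ is a $(4,\frac{61}{36})$-plan. Each of these plans alone is a good mixture.

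\textit{Case $L=4$.} Again $B<1/6$. If $\nu(\frac3{10})\le6$, then $U(6,\frac3{10})$ is a $(7,\frac95+\frac1{36})$-plan, which suffices. Otherwise one of the following holds.
\begin{itemize}
\item $w_1>\frac9{10}$. Then $\Peel(\frac1{10})$ has total size at most $\frac{13}{10}+\frac23+\frac1{36}$.
\item $w_1>\frac35$ and $w_2>\frac3{10}$. Then $w_1<\frac7{10}$ and $w_2<\frac25$, so $\nu(\frac25)\le5$.
\item $w_3>\frac3{10}$. Then $w_1<\frac25$, so $\nu(\frac25)=4$.
\end{itemize}
Thus $\Peel(\frac1{10})$ or $U(5,\frac25)$ is a $(6,2+\frac1{36})$-plan. Also, $\Pair(3)$ is an $(8,\frac53+\frac1{36})$-plan. Probabilities $\frac13$ and $\frac23$ give means $(\frac{22}3,\frac{65}{36})$.

\textit{Case $5\le L\le9$.} Use $\Pair(k)$, drawing $k$ with the mean $\kappa$ listed below. Every value drawn satisfies $b_L\le1/(2k)$. Hence $\mathbb E[\omega]\le1+\frac L2\mathbb E[1/k]+b_L/6$, and we obtain
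\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
L&5&6&7&8&9\\\hline
\kappa&\frac{19}6&4&\frac{29}6&5&6\\
\mathbb E[n]&\frac{55}6&11&\frac{77}6&14&16\\
\mathbb E[\omega]\le&\frac{131}{72}&\frac{85}{48}&\frac{419}{240}&\frac{109}{60}&\frac{127}{72}
\end{array}
\]
Every column describes a good mixture.

\textit{Case $L\ge10$.} Use $\Pair(k)$ with mean $\kappa=5L/6-1$, so $\mathbb E[n]=11L/6$. Since $\lfloor\kappa\rfloor\ge7$, \eqref{eq:mean} gives
\[
\frac L2\,\mathbb E\Big[\frac1k\Big]\le\frac{3L}{5L-6}\cdot\frac{225}{224}\le\frac{15}{22}\cdot\frac{225}{224}<0.69.
\]
With $B<3/40$, we get $\mathbb E[\omega]\le\frac{43}{40}\cdot1.69+\frac1{80}<1.83$.
\end{IEEEproof}

\begin{lemma}\label{lem:search}
Let $g$ be an increasing affine function with rational coefficients. Suppose a polynomial-time test returns a schedule of CCT at most $g(T)$ for every rational $T\ge T^*$. Then a schedule of CCT at most $g(T^*)$ can be found in polynomial time.
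\end{lemma}
\begin{IEEEproof}
Say the test succeeds at $T$ if its CCT is at most $g(T)$. Start with $a=0$ and $b=N^2(\delta+\rho(D)/r_c)$. Serving one entry at a time shows $b\ge T^*$. Bisect $[a,b]$, moving $b$ to the midpoint on success and $a$ on failure, until $b-a<Q^{-2}$. Throughout, $a<T^*$ and the test succeeds at $b$.

If $b\le T^*$, the schedule found at $b$ suffices. Otherwise $T^*$ is the unique rational in $(a,b)$ with denominator at most $Q$. We therefore find this rational, if it exists, by continued fractions and test it too. We return the best schedule seen.
\end{IEEEproof}

\begin{thm}\label{thm:main}
For a single coflow in the all-stop hybrid model of Section II, a deterministic polynomial-time algorithm finds a schedule of CCT at most $\frac{11}6T^*$.
\end{thm}
\begin{IEEEproof}
Let $T\ge T^*$, and let $L$ be the number of configurations in an optimal schedule as in Section II. If $L=0$, the first candidate is optimal. If $L=1$, the reference configuration is a valid matching for Single. Every valid matching leaves residual diameter at most $B$, so its CCT is at most $T$.

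If $L\ge2$, Lemmas~\ref{lem:large} and~\ref{lem:small} provide a good mixture. An $(n,\omega)$-plan occupies the OCS for at most $n\delta+\omega(T-L\delta)$. The mean of this quantity is at most
\[
\tfrac{11}6L\delta+\tfrac{11}6(T-L\delta)=\tfrac{11}6T.
\]
Some candidate in the mixture therefore finishes on the OCS by $11T/6$. Its residual diameter, in the original units, is at most $\frac{11}6r_pT$. So its CCT is at most $11T/6$.

Algorithm~\ref{alg:test} builds $O(N^4)$ candidates. Each needs only LP, flow and matching computations of polynomial size. Lemma~\ref{lem:search} now gives the theorem.
\end{IEEEproof}

\subsection{Long Coflows}

The idea behind \textit{Rescuing} is that few flows at a port can each use a large share of its EPS capacity. When $T^*$ is large compared with $\delta$, we can afford to give circuits to all of them.

\begin{thm}\label{thm:asym}
In the model of Section II, for every fixed integer $q\ge2$, a deterministic polynomial-time algorithm finds a schedule of CCT at most $(1+8/q)T^*+25q^6\delta$.
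\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:search}, it suffices to handle a target $T\ge T^*$. In this proof choose units with $\delta=r_c=1$, and put $B=r_pT$.

\textit{The LP.} A \textit{slot} is one circuit in one configuration. We allow the $q^2$ slot sizes $s\in\{1/q,2/q,\dots,q\}$. Cut each entry into \textit{blocks} of size $q^2$, followed by at most one shorter block. A \textit{pattern} is a multiset of slot sizes with total at most $2q^2$, so it has at most $2q^3$ slots. Its \textit{leftover} on a block is the positive part of the block size minus this total. It is \textit{admissible} for the block if the leftover is at most $B/q$.

For each entry and each of its at most two block sizes, introduce a group of nonnegative variables, one per admissible pattern. They count the blocks using each pattern, and must sum to the number of such blocks. At each port, require total leftover at most $B$ and at most $n_s$ slots of each size $s$. Minimize $\sum_s(1+s)n_s$ over these variables and real $n_s$. For fixed $q$ this LP has polynomial size.

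\textit{Its value.} Cut each optimal configuration of duration $t$ into $\lceil t/q\rceil$ configurations, all but the last of size $q$. Round the last size up to a multiple of $1/q$. They take time at most $(1+1/q)(1+t)$, so the total is at most $(1+1/q)T$.

For each entry $e$, lay its slots end to end along $[0,d_e)$. Assign each slot to the block in which it starts, and ignore slots starting outside this interval. When a slot crosses into the next block, give that block an additional slot of size $q$. Every block receives total size at most $q^2+2q\le2q^2$, and the leftovers at a port sum to at most $B$. At most $2T/q^2$ block boundaries are crossed per port. The additional slots thus raise the objective by at most $2T(1+q)/q^2\le3T/q$.

At most $q$ blocks per port have leftover greater than $B/q$. Replace each of their patterns by $q$ slots of size $q$. This raises $n_q$ by at most $q^2$ and makes all patterns admissible. The LP value is therefore at most $(1+4/q)T+2q^3$.

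\textit{Rounding it.} Take an optimal solution, and confine each pattern variable between its floor and ceiling. Divide the slot constraints by $2q^3$ and the leftover constraints by $B/q$. If $B=0$, all leftovers vanish and we omit the latter. Each pattern variable now has nonnegative coefficients summing to at most 4 in these constraints.

Suppose $f>0$ pattern variables are fractional, and fix the others. Call a constraint \textit{active} if its coefficients on the fractional variables sum to more than 8. Fewer than $f/2$ constraints are active. At most $f/2$ groups contain fractional variables, since group sums are integers. Consider the polytope that preserves these group sums and the left sides of the active constraints. It has fewer than $f$ equations, so at a vertex another variable is integral. Move to such a vertex and repeat.

The left side of a constraint is unchanged while it is active, and changes by at most 8 afterwards. Each port thus ends with at most $n_s+16q^3$ slots of size $s$ and leftover at most $(1+8/q)B$. Apply BvN decomposition to each slot size. The OCS time is at most
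\[
(1+4/q)T+2q^3+16q^5(1+q)\le(1+4/q)T+25q^6,
\]
and the EPS finishes by $(1+8/q)T$.
\end{IEEEproof}

Taking $q=\lceil8/\varepsilon\rceil$ gives the bound stated in the introduction.

\subsection{Hardness of Approximation}

\begin{thm}\label{thm:hard}
Fix a rational $r\in(0,1/6)$. In the model of Section II with $r_p/r_c=r$, it is NP-hard to distinguish $T^*\le(2+6r)\delta$ from $T^*\ge3\delta$. This holds even if $\tau\le3$ and all entries lie in $\{0,1,2,3\}$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a constant ratio below $3/2$ for all link rates.
\end{thm}
\begin{IEEEproof}
Take a 3-SAT formula with three literals per clause. By repeating clauses, assume every variable occurs at least twice. Order the occurrences of each variable cyclically, and let $o'$ denote the successor of occurrence $o$. Give each occurrence its own copy $y_o$ of the variable, and two ingress \textit{literal ports} $y_o$ and $\bar y_o$. Create the following egress ports.
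\begin{itemize}
\item Port $a_o$ receives flows of size 2 from $y_o$ and $\bar y_o$, and a flow of size 3 from a private ingress.
\item Port $g_o$ receives flows of size 1 from $y_o$ and $\bar y_{o'}$, and a flow of size 3 from a private ingress.
\item Each clause has a port. For each occurrence $o$ in the clause, it receives a flow of size 1 from $y_o$ if $o$ is positive, and from $\bar y_o$ otherwise.
\end{itemize}
Add idle ports to make the matrix square. Set $\delta=r_p=1$ and $r_c=1/r$. A literal port has one flow to an $a$-port, one to a $g$-port, and at most one to a clause port. Thus $\tau\le3$.

Suppose the formula is satisfiable, and give all copies their values in a satisfying assignment. Send through the EPS the flow from the false literal at each $a_o$, the flow from the unique true literal at each $g_o$, and the flow from one true literal at each clause port. The EPS load is at most 2 at every port, and at most two flows per port remain. Two configurations of size 3 serve them, so $T^*\le2+6r$.

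Conversely, suppose a schedule has CCT less than 3. It has at most two configurations and $\rho(E)<3$. Call a flow \textit{untouched} if it lies in no configuration. Each non-idle egress has three flows, so it has an untouched one, whose size cannot be 3.

At each $a_o$, choose an untouched flow and set $y_o$ so that its literal is false. A false literal port then has no untouched flow of size 1, since its EPS load would reach 3. Hence every $g_o$ and every clause port receives a flow from a true literal. The conditions $y_o\vee\bar y_{o'}$ force all copies of a variable to agree, and the resulting assignment satisfies every clause.

Finally, $3/(2+6r)$ tends to $3/2$ as $r\to0$.
\end{IEEEproof}

\begin{thm}\label{thm:short}
Fix a rational $\varepsilon\in(0,1/2)$, and consider the instances in which every entry is at most $\varepsilon r_c\delta$. On these instances, ratio $\frac32(1+\varepsilon)$ is achievable in polynomial time, and every constant ratio below $\frac32(1+\varepsilon)^{-1}$ is NP-hard.
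\end{thm}
\begin{IEEEproof}
For the lower bound, use the instances of Theorem~\ref{thm:hard} with $r=\varepsilon/3$.

For the upper bound, add $\Uni(L,s,B,B/2)$ to iteration $L$ of Algorithm~\ref{alg:test}, where $s$ is the largest entry of $D$. Let $T\ge T^*$. If the optimal schedule has $L\le1$ configurations, the test already achieves CCT at most $T$. Otherwise $A=\sum_lP_l$ shows that $D$ is $(L,s,B)$-coverable. By Lemma~\ref{lem:uni}, the new candidate finishes on the EPS by $3T/2$ and has $L+1$ configurations of size at most $s$. Since $L\ge2$, its OCS time is at most
\[
(L+1)(1+\varepsilon)\delta\le\tfrac32(1+\varepsilon)L\delta\le\tfrac32(1+\varepsilon)T.
\]
Apply Lemma~\ref{lem:search}.
\end{IEEEproof}

\section{Conclusions}

For a single coflow in an all-stop hybrid switch, we have lowered the approximation ratio from $2\tau$ to $11/6$. We have also given an asymptotic approximation scheme whose additive error is independent of the demand, the number of ports and the link rates. Unless $\mathrm{P}=\mathrm{NP}$, the best ratio valid for all link rates lies between $3/2$ and $11/6$. Its exact value remains open.

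\begin{thebibliography}{99}
\bibitem{coflow} M. Chowdhury and I. Stoica, ``Coflow: A networking abstraction for cluster applications,'' in \textit{HotNets}, 2012.
\bibitem{varys} M. Chowdhury, Y. Zhong, and I. Stoica, ``Efficient coflow scheduling with Varys,'' in \textit{SIGCOMM}, 2014.
\bibitem{qsz} Z. Qiu, C. Stein, and Y. Zhong, ``Minimizing the total weighted completion time of coflows in datacenter networks,'' in \textit{SPAA}, 2015.
\bibitem{rs} L. Rohwedder and L. Schnaars, ``3.415-approximation for coflow scheduling via iterated rounding,'' in \textit{ICALP}, 2025.
\bibitem{cdp} P. Crescenzi, X. Deng, and C. H. Papadimitriou, ``On approximating a scheduling problem,'' \textit{J. Comb. Optim.}, vol. 5, pp. 287--297, 2001.
\bibitem{afrati} F. Afrati, T. Aslanidis, E. Bampis, and I. Milis, ``Scheduling in switching networks with set-up delays,'' \textit{J. Comb. Optim.}, vol. 9, 2005.
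\bibitem{reco} H. Tan, C. Zhang, C. Xu, Y. Li, Z. Han, and X.-Y. Li, ``Regularization-based coflow scheduling in optical circuit switches,'' \textit{IEEE/ACM Trans. Netw.}, 2021.
\bibitem{eclipse} S. Bojja Venkatakrishnan, M. Alizadeh, and P. Viswanath, ``Costly circuits, submodular schedules: Hybrid switch scheduling for data centers,'' arXiv:1512.01271, 2015.
\bibitem{ssy} R. Schwartz, M. Singh, and S. Yazdanbod, ``Online and offline greedy algorithms for routing with switching costs,'' arXiv:1905.02800, 2019.
\bibitem{solstice} H. Liu et al., ``Scheduling techniques for hybrid circuit/packet networks,'' in \textit{CoNEXT}, 2015.
\bibitem{wst} X. Wang, H. Shen, and H. Tian, ``Efficient coflow scheduling in hybrid-switched data center networks,'' arXiv:2306.09713, 2023.
\bibitem{kcore} X. Wang, H. Shen, H. Tian, and Y. Tao, ``An $O(K)$-approximation algorithm for scheduling coflows in $K$-core optical circuit switching networks,'' arXiv:2604.22146, 2026.
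\bibitem{ton} X. Wang, H. Shen, and H. Tian, ``Scheduling coflows in hybrid optical-circuit and electrical-packet switches with performance guarantee,'' \textit{IEEE/ACM Trans. Netw.}, 2024.
\bibitem{partition} X. Wang, H. Shen, and H. Tian, ``Optimal partitioning of traffic demand for coflow scheduling in hybrid switches,'' accepted manuscript, Griffith University research repository, 2025.
\bibitem{td} B. Towles and W. J. Dally, ``Guaranteed scheduling for switches with configuration overhead,'' \textit{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{st} D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem,'' \textit{Math. Program.}, vol. 62, 1993.
\bibitem{hs} D. S. Hochbaum and D. B. Shmoys, ``Using dual approximation algorithms for scheduling problems: Theoretical and practical results,'' \textit{J. ACM}, vol. 34, 1987.
\bibitem{bf} J. Beck and T. Fiala, ``Integer-making theorems,'' \textit{Discrete Appl. Math.}, vol. 3, 1981.
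\bibitem{karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, ``Global wire routing in two-dimensional arrays,'' \textit{Algorithmica}, vol. 2, 1987.
\bibitem{eks} T. Ebenlendr, M. Kr\v{c}\'al, and J. Sgall, ``Graph balancing: A special case of scheduling unrelated parallel machines,'' \textit{Algorithmica}, vol. 68, 2014.
\bibitem{tovey} C. A. Tovey, ``A simplified NP-complete satisfiability problem,'' \textit{Discrete Appl. Math.}, vol. 8, 1984.
\bibitem{schrijver} A. Schrijver, \textit{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003, ch. 20.
\end{thebibliography}
\end{document}
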